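\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cX}{\mathcal X}

\title{The Closure Error of Nested Measures for Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much of the training of a multi-layer neural network in the mean field scaling is determined by its empirical measure nested to depth $k$. Sirignano and Spiliopoulos suggested that no finite depth gives closed dynamics. We prove this and find the error of the best possible closure. With $L\ge2$ hidden layers, an analytic activation and bounded weights, the worst-case error on a fixed time interval is $e^{O(k)}k^{-kL/(L-1)}$, for every compactly supported data distribution. We also find the exponent when the weights satisfy only a $q$-th moment bound, where it has a transition at $q=2$, and when some layers are frozen. Finally, along bounded trajectories the depth-$k$ measure predicts training for a time of order $k\log k$, and on the XOR problem it can fail at a time of this order.
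\end{abstract}

\section{Introduction}

The training of a wide neural network with one hidden layer has a simple macroscopic description. The empirical measure of the hidden units solves a closed evolution equation, and the output is an integral against this measure \cite{CB,MMN}. Much of the mean field theory of neural networks rests on this fact.

With two hidden layers, a unit is influenced by the distribution of its neighbors, each of which is influenced by the distribution of its own neighbors. Sirignano and Spiliopoulos \cite[Section 4.3]{SS} therefore considered \emph{nested} empirical measures, that is, measures on spaces of measures. They observed that the equation for three levels involves a fourth, and suggested that no finite number of levels suffices. This obstruction led them to their method of sequential limits. It is also cited as a reason to avoid nested measures in \cite{FLYZ}.

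In this paper we ask how much is lost by stopping at depth $k$. If two networks have the same nested measure of depth $k$, how far apart can their outputs be after training? Half of this distance is a lower bound on the error of every closure at depth $k$, however it is constructed.

We consider the network of \cite{SS} with $L\ge2$ hidden layers. Layer $\ell$ is a set $\Omega_\ell$ of $N_\ell$ units with the uniform probability measure, and all inner products and $L^p$ norms are normalized accordingly. A matrix $W$ on $\Omega_\ell\times\Omega_{\ell-1}$ acts by $(Wf)(i)=N_{\ell-1}^{-1}\sum_{i'}W(i,i')f(i')$. Its transpose is $W^*$, and $(f\otimes f')(i,i')=f(i)f'(i')$. The parameters form $L+1$ blocks, $\theta=(w,W^2,\dots,W^L,c)$, where $w:\Omega_1\to\mathbb R^d$ and $c:\Omega_L\to\mathbb R$. The output is given by
\begin{equation}\label{forward}
Z^1=w\cdot x,\qquad H^\ell=\sigma(Z^\ell),\qquad Z^\ell=W^\ell H^{\ell-1},\qquad g(x;\theta)=\la c,H^L\ra .
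\end{equation}
Its gradient for the normalized inner product is computed by
\begin{equation}\label{backward}
\begin{gathered}
V^L=c,\qquad \Delta^\ell=\sigma'(Z^\ell)V^\ell,\qquad V^{\ell-1}=W^{\ell*}\Delta^\ell,\\
\nabla g=\big(\Delta^1x,\ \Delta^2\otimes H^1,\ \dots,\ \Delta^L\otimes H^{L-1},\ H^L\big).
\end{gathered}
\end{equation}
The loss is $\cL(\theta)=\frac12\int(y-g(x;\theta))^2\pi(dx,dy)$. Stochastic gradient descent (SGD) with independent samples $(x_j,y_j)\sim\pi$ reads
\begin{equation}\label{sgd}
\hat\theta_{j+1}=\hat\theta_j+N_1^{-1}\big(y_j-g(x_j;\hat\theta_j)\big)\,\alpha\nabla g(x_j;\hat\theta_j),
\end{equation}
where $\alpha$ multiplies block $\ell$ by a constant $\alpha_\ell\ge0$. The learning rates of \cite{SS} correspond to $\alpha_\ell=1$ for all $\ell$.

Our main result, Theorem \ref{T:main}, gives matching upper and lower bounds on the closure error. For two hidden layers and bounded weights the error is $e^{O(k)}/(k!)^2$. Thus no finite depth is exact, but accuracy $\epsilon$ requires only about $\log(1/\epsilon)/(2\log\log(1/\epsilon))$ levels.

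Existing mean field limits of deep networks work around the closure problem. They use i.i.d.\ initialization \cite{AOY,SS}, an embedding of the units in fixed probability spaces \cite{NP}, a description by features \cite{FLYZ}, or a frozen first layer \cite{CVB}. Nested measures also appear in graph theory, as the output of color refinement. Greb\'ik and Rocha \cite{GR} show that at infinite depth they carry the same information as the tree densities of a graphon, and B\"oker et al.\ \cite{BLHVM} relate them to message passing networks. Jabin, Poyato and Soler \cite{JPS} use an infinite hierarchy indexed by trees to derive limits of non-exchangeable particle systems, and Zhou \cite{Zhou} proves stability in the cut distance for adaptive weights. Merging equivalent units of a neural network is studied in \cite{BVM}. In view of this work, it is to be expected that infinite depth determines the dynamics. Our contribution concerns finite depth. We know of no earlier sharp bound on its error.

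Section \ref{S:main} states the main result and Section \ref{S:long} treats long training times. Section \ref{S:disc} discusses their meaning. The upper and lower bounds are proved in Sections \ref{S:upper} and \ref{S:lower}, and the long-time result in Section \ref{S:longproof}. Section \ref{S:concl} lists open questions. The Appendix contains the a priori bounds and the passage from SGD to continuous time.

\section{Main Results}\label{S:main}

The following conditions are in force throughout.

\begin{assumption}\label{A}\leavevmode
\begin{itemize}
\item $\sigma$ is real analytic and not constant, and $\sigma,\sigma'$ are bounded.
\item $\pi$ has compact support. We write $\cX$ for the support of its $x$-marginal.
\item The first coordinate of $x$ is a nonzero constant on $\cX$, so that the first layer has a bias.
\item At least one $\alpha_\ell$ is positive. We write $\ell_0$ for the smallest such index.
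\end{itemize}
\end{assumption}

The logistic function and $\tanh$ are both allowed. For $1\le q\le\infty$, let $\|W\|_{(q)}$ be the largest $L^q$ norm of a row or a column of $W$, and put
\[
\|\theta\|_{(q)}=\max\big\{\|w\|_\infty,\ \|W^2\|_{(q)},\dots,\|W^L\|_{(q)},\ \|c\|_\infty\big\}.
\]
The case $q=\infty$ means bounded weights, as in \cite{SS}. The case $q=1$ includes sparse matrices. We fix $R,T>0$. Unless stated otherwise, $C$ denotes a constant that depends only on $\sigma,\pi,\alpha,L,q,R,T$. It never depends on the widths or on $k$.

Let $\theta_t$ solve
\begin{equation}\label{flow}
\dot\theta_t=\alpha F(\theta_t),\qquad F(\theta)=-\nabla\cL(\theta)=\int\big(y-g(x;\theta)\big)\nabla g(x;\theta)\,\pi(dx,dy),\qquad\theta_0=\theta,
\end{equation}
and write $g_t(x;\theta)=g(x;\theta_t)$. The following standard lemma, proved in the Appendix, lets us work with \eqref{flow} in place of SGD.

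\begin{lemma}\label{L:sgd}
On $\{\|\theta\|_{(1)}\le R\}$, the maps $F$ and $g(x;\cdot)$, $x\in\cX$, are $C$-Lipschitz for the norm $\|\cdot\|_2$. If $\hat\theta_0=\theta$ lies in this set, then for $t\le T$ and $x\in\cX$,
\[
\|\theta_t-\theta\|_\infty\le C,\qquad \mathbb E\big|g(x;\hat\theta_{\lfloor N_1t\rfloor})-g_t(x;\theta)\big|\le CN_1^{-1/2}.
\]
\end{lemma}

We now define the nested measures. Let $\chi^0(i)$ be $w(i)$ in layer $1$, $c(i)$ in layer $L$, and a dummy symbol in the other layers. For $i\in\Omega_\ell$, set
\begin{equation}\label{chi}
\chi^{j+1}(i)=\Big(\chi^j(i),\ \ \frac1{N_{\ell-1}}\sum_{i'\in\Omega_{\ell-1}}\delta_{(W^\ell(i,i'),\,\chi^j(i'))},\ \ \frac1{N_{\ell+1}}\sum_{i'\in\Omega_{\ell+1}}\delta_{(W^{\ell+1}(i',i),\,\chi^j(i'))}\Big),
\end{equation}
omitting the second entry if $\ell=1$ and the third if $\ell=L$. The \emph{nested measure of depth $k$} is
\[
\rho^k(\theta)=\Big(\frac1{N_\ell}\sum_{i\in\Omega_\ell}\delta_{\chi^k(i)}\Big)_{\ell=1}^L .
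\]
Since $Z^\ell(i)$ is a function of $\chi^{\ell-1}(i)$, the measures proposed in \cite[Section 4.3]{SS} are functions of $\rho^k$ for suitable $k$. For example, their three-level measure is a function of $\rho^3$. The \emph{closure error} is
\[
\cE_k=\sup\big\{|g_t(x;\theta)-g_t(x;\theta')|\ :\ \rho^k(\theta)=\rho^k(\theta'),\ \ \|\theta\|_{(q)},\|\theta'\|_{(q)}\le R,\ \ t\in[0,T],\ \ x\in\cX\big\},
\]
where the widths are arbitrary. Duplicating all the units of a layer changes neither $\rho^k$ nor $g_t$. Hence the supremum is the same if it is restricted to very wide networks.

There is a natural way to predict from $\rho^k$. Group the units of each layer by the value of $\chi^{k-1}$, and replace each entry of $W^\ell$ by its average over the corresponding pair of groups. Call the result $\bar\theta$. The masses of the groups, their values of $w$ and $c$, and these averages can all be read from $\rho^k(\theta)$. The flow of $\bar\theta$ stays constant on groups and involves only these quantities. Thus $g_t(x;\bar\theta)$ is a function of $\rho^k(\theta)$.

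\begin{theorem}\label{T:main}
Suppose that $\ell_0<L$, and let
\begin{equation}\label{kappa}
\kappa=\frac1{L-\ell_0}+\min\Big\{1,\ 2-\frac2q\Big\}.
\end{equation}
Then for all $k\ge2$,
\begin{equation}\label{main}
C^{-k}k^{-\kappa k}\ \le\ \cE_k\ \le\ C^kk^{-\kappa k}.
\end{equation}
The averaged network attains this rate: if $\|\theta\|_{(q)}\le R$, $t\le T$ and $x\in\cX$, then
\begin{equation}\label{galerkin}
|g_t(x;\theta)-g_t(x;\bar\theta)|\le C^kk^{-\kappa k}.
\end{equation}
If instead $\ell_0\ge L$, then $\cE_k=0$ for all $k\ge L$.
\end{theorem}

In the setting of \cite{SS} we have $\ell_0=1$ and $q=\infty$, so $\kappa=L/(L-1)$. Call a function $\Sigma$ of the network \emph{closed} if $\Sigma(\theta)=\Sigma(\theta')$ implies $\Sigma(\theta_t)=\Sigma(\theta'_t)$ for all $t\ge0$.

\begin{corollary}\label{C:closure}
Let $\ell_0<L$. For every $k$, no function of $\rho^k$ that determines the output is closed. The smallest depth $k$ with $\cE_k\le\epsilon$ is
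\[
\Big(\frac1\kappa+o(1)\Big)\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\qquad\text{as }\epsilon\to0 .
\]
\end{corollary}
\begin{proof}
Such a closed function would force $\cE_k=0$. Since $\cE_k$ is nonincreasing in $k$, both claims follow from \eqref{main}.
\end{proof}

\section{On long training times}\label{S:long}

On a fixed time interval the closure error is very small. We now ask when it becomes of order one. In this section all $\alpha_\ell=1$, and constants do not depend on time. By the XOR distribution we mean the law of $X=(1,X_2,X_3)$ and $Y=(1-X_2X_3)/2$, where $X_2,X_3$ are independent uniform signs.

\begin{theorem}\label{T:long}
\begin{enumerate}
\item[(i)] Let $k\ge2$ and $\rho^k(\theta)=\rho^k(\theta')$. If $\|\theta_u\|_\infty,\|\theta'_u\|_\infty\le R$ for all $u\le t$, then
\[
\sup_{x\in\cX}|g_t(x;\theta)-g_t(x;\theta')|\le e^{C(k+t)}k^{-k/2}.
\]
\item[(ii)] Let $\pi$ be the XOR distribution. There are $R,C,\delta_0>0$ with the following property. For every large $k$ there are networks $\theta^\pm$ with $\rho^k(\theta^+)=\rho^k(\theta^-)$ and a time $t\le Ck\log k$ such that $\|\theta^\pm_u\|_\infty\le R$ for all $u\le t$ and
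\[
\cL(\theta^+_t)\le\cL(\theta^-_t)-\delta_0 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
By (i), the error tends to zero up to a small multiple of $k\log k$. By (ii), this order cannot be improved. In the example both networks start near a saddle point. At time $t$ one has begun to learn and the other has not, and $\rho^k$ cannot tell which is which.
\end{remark}

\section{Discussion of the results}\label{S:disc}

\subsection{The two terms of the exponent}

The first term of \eqref{kappa} measures speed. One forward and backward pass from the lowest trained layer crosses $2(L-\ell_0)$ matrices. Depth $k$ sees a path of length $2k$ from its midpoint. It therefore takes about $k/(L-\ell_0)$ time derivatives of the output to find something that $\rho^k$ misses.

The second term comes from the size of the weights. The matrices that carry information from one level of nesting to the next are orthogonal blocks of the same $W^\ell$. If the weights have bounded second moments, the geometric mean of the norms of $k$ such blocks is $O(k^{-1/2})$. Weaker moment bounds permit larger blocks. Stronger moment bounds give no further gain, as a construction with Riesz products will show.

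The last statement of Theorem \ref{T:main} helps explain why freezing the first layer is so effective when $L=2$, as in \cite{CVB}. Finite depth determines the output exactly if and only if no block below $W^L$ is trained.

\subsection{Generic and independent weights}

Our examples have many equal weights, whereas weights drawn from a density are distinct. This does not avoid the obstruction. For fixed widths, $\rho^k$ depends continuously on the weights, with the weak topology at each level, and so does $g_t$. Hence every continuous rule for predicting the output from $\rho^k$ has worst-case error at least $\cE_k/2$, even on networks with pairwise distinct weights.

There is no conflict with the limit theorem of \cite{SS}. In the present normalization, a large matrix with bounded i.i.d.\ entries is close in operator norm to a constant matrix, so it passes on only averages. Our bounds apply to arbitrary weights, including correlated ones.

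\section{Proof of Theorem \ref{T:main}: the upper bound}\label{S:upper}

We combine three classical ideas. The weighted norm below expresses finite speed of propagation, as in \cite{LR}. The bound on a product of couplings is the mechanism behind the superlinear convergence of conjugate gradients \cite{Winther}. The final duality step doubles the exponent, as happens in Gauss quadrature \cite{GM}.

\subsection{Levels and couplings}

Fix $k\ge2$ and $\theta$ with $\|\theta\|_{(q)}\le R$. A function on a layer has \emph{level $j$} if it is a function of $\chi^j$. Let $P^j$ be the conditional expectation given $\chi^j$, and put $P^{-1}=0$ and $\Pi^j=P^j-P^{j-1}$. These projections always refer to the initial network $\theta$. By \eqref{chi}, $W^\ell$ and $W^{\ell*}$ map level $j$ into level $j+1$.

The averaged matrices are $\bar W^\ell=P^{k-1}W^\ell P^{k-1}$. The differences $\Gamma^\ell=W^\ell-\bar W^\ell$ therefore satisfy
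\begin{equation}\label{Gamma}
\Gamma^\ell P^{k-2}=0,\qquad P^{k-2}\Gamma^\ell=0 .
\end{equation}
Fix $s\in[0,1]$ and let $\theta^s=\bar\theta+s(\theta-\bar\theta)$, with matrices $W_s^\ell$. By \eqref{Gamma}, $W_s^\ell$ and its transpose agree with $W^\ell$ and its transpose on level $k-2$. By convexity, $\|\theta^s\|_{(q)}\le R$. In particular, $W_s^\ell$ and its transpose have norm at most $R$ on $L^\infty$, and on $L^2$ by the Schur test.

Define $p\in[2,\infty]$ by $1/p=\min\{1/2,\,1-1/q\}$. For $0\le j\le k-2$, put
\[
\beta_j=k^{-1/p}+\sum_{\ell=2}^L\Big(\|\Pi^{j+1}W^\ell\Pi^j\|_{\rm op}+\|\Pi^{j+1}W^{\ell*}\Pi^j\|_{\rm op}\Big).
\]

\begin{lemma}\label{L:beta}
We have $\prod_{j=0}^{k-2}\beta_j\le C^kk^{-k/p}$.
\end{lemma}
\begin{proof}
If $q=1$, then $\beta_j\le C$ and we are done. For $1<q<2$, Russo's inequality \cite{Russo} states that the Schatten $p$-norm of $W$ is at most the geometric mean of the $L^p$ norms of $i\mapsto\|W(i,\cdot)\|_q$ and $i'\mapsto\|W(\cdot,i')\|_q$. For $q\ge2$ we have $p=2$, and the Schatten norm equals $\|W\|_2$. In both cases the Schatten $p$-norm of $W^\ell$ is at most $R$.

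It follows that $\sum_j|\la f_j,W^\ell f'_j\ra|^p\le R^p$ for any two orthonormal systems. Taking the top singular vectors of the nonzero blocks $\Pi^{j+1}W^\ell\Pi^j$ gives $\sum_j\|\Pi^{j+1}W^\ell\Pi^j\|_{\rm op}^p\le R^p$. The same holds for the transpose. Hence $\sum_j\beta_j^p\le C$, and the inequality of arithmetic and geometric means concludes the proof.
\end{proof}

\subsection{A weighted norm}

Let $\gamma\ge1$. Set $\omega_{-1}=1$ and $\omega_j=\omega_{j-1}\gamma/\beta_j$. For a function $f$ and a matrix $U$, define
\[
[f]=\max_{-1\le j\le k-2}\omega_j\|f-P^jf\|_2,\qquad [U]=\max_{-1\le j\le k-2}\omega_j\|U-P^jUP^j\|_2 .
\]
For a parameter vector, $[\cdot]$ is the sum over its blocks. By Lemma \ref{L:beta},
\begin{equation}\label{omega}
\omega_{k-2}^{-1}\le C^k\gamma^{1-k}k^{-k/p}.
\end{equation}

We use two rules. First, for $0\le j\le k-2$ we have $(1-P^j)W_s^\ell P^j=\Pi^{j+1}W^\ell\Pi^j$. Hence
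\[
\|(1-P^j)W_s^\ell f\|_2\le R\|(1-P^j)f\|_2+\beta_j\|(1-P^{j-1})f\|_2 ,
\]
and similarly for the transpose. This gives
\begin{equation}\label{rule1}
[W_s^\ell f]\le(R+\gamma)[f],\qquad [W_s^{\ell*}f]\le(R+\gamma)[f].
\end{equation}
Second, let $f,f',U$ be bounded by $C$ in the supremum norm, and let $\varphi$ be one of $\sigma,\sigma',\sigma''$. Then
\begin{equation}\label{rule2}
\begin{gathered}
[\varphi(f)]\le C(1+[f]),\qquad [ff'],\ [f\otimes f']\le C(1+[f]+[f']),\\
[Uf],\ [U^*f]\le C(1+[U]+[f]).
\end{gathered}
\end{equation}
Indeed, the term $j=-1$ is bounded. For $j\ge0$, replace each argument by its conditional expectation. The result has level $j$, and it differs from the original expression in $L^2$ by at most $C$ times the sum of the changes in the arguments. The claim follows because conditional expectation is the best $L^2$ approximation.

Put $h=L-\ell_0$, and assume until the end of Section \ref{SS:complex} that $h\ge1$.

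\begin{lemma}\label{L:pass}
Let $\xi$ and $v$ be parameter vectors that are bounded by $C$ in the supremum norm and vanish in the blocks below $\ell_0$. Evaluate \eqref{forward} and \eqref{backward} at $\theta^s+\xi$, and let $\delta$ denote differentiation in the direction $v$. With $B=\gamma^L+[\xi]+[v]$, we have
\[
[H^\ell]+[\delta H^\ell]\le C\gamma^{(\ell-\ell_0)_+}B,\qquad [\Delta^\ell]+[\delta\Delta^\ell]\le C\gamma^{h+L-\ell}B .
\]
Consequently $[\alpha\nabla g]+[\alpha F]+[\alpha\,\delta F]\le C\gamma^{2h}B$.
\end{lemma}
\begin{proof}
All the functions in the two recursions, and their derivatives in the direction $v$, are bounded in the supremum norm. The initial $w$ and $c$ have level $0$. For $\ell<\ell_0$ the two rules give $[Z^\ell]\le C\gamma^{\ell-1}$, and $\delta Z^\ell=0$. Hence $[Z^{\ell_0}]+[\delta Z^{\ell_0}]\le CB$. Above this layer,
\[
Z^\ell=(W_s^\ell+\xi^\ell)H^{\ell-1},\qquad \delta Z^\ell=v^\ell H^{\ell-1}+(W_s^\ell+\xi^\ell)\big(\sigma'(Z^{\ell-1})\delta Z^{\ell-1}\big),
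\]
so each step multiplies the bound by $C\gamma$. Thus $[\Delta^L]+[\delta\Delta^L]\le C\gamma^hB$. Each backward step also costs a factor $C\gamma$, by \eqref{backward} and
\[
\delta V^{\ell-1}=v^{\ell*}\Delta^\ell+(W_s^\ell+\xi^\ell)^*\delta\Delta^\ell,\qquad
\delta\Delta^\ell=\sigma''(Z^\ell)V^\ell\delta Z^\ell+\sigma'(Z^\ell)\delta V^\ell .
\]
The trained blocks of $\nabla g$ involve $\Delta^\ell$ only for $\ell\ge\ell_0$, which gives the last claim.
\end{proof}

\subsection{The duality argument}

Choose $\gamma=k^{1/(2h)}$. Let $\theta^s_u$ be the flow started at $\theta^s$, and let $\xi_u=\theta^s_u-\theta^s$. Lemmas \ref{L:sgd} and \ref{L:pass} give $[\xi_u]\le Ck\int_0^u(\gamma^L+[\xi_{u'}])\,du'$. By Gronwall's inequality, $[\xi_u]\le e^{Ck}$ for $u\le T$.

Fix $t\le T$ and $x\in\cX$. Let $\zeta_u$ solve the adjoint equation
\begin{equation}\label{adjoint}
\zeta_u=\nabla g(x;\theta^s_t)+\int_u^tF'(\theta^s_{u'})\,\alpha\zeta_{u'}\,du',\qquad 0\le u\le t .
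\end{equation}
Since $F'$ is symmetric, $\la\zeta_u,\partial_s\theta^s_u\ra$ does not depend on $u$. Therefore
\begin{equation}\label{ds}
\frac{d}{ds}g_t(x;\theta^s)=\sum_{\ell=2}^L\la\zeta_0^\ell,\Gamma^\ell\ra .
\end{equation}
The operator $F'$ is bounded by $C$ in the supremum norm, so $\|\zeta_u\|_\infty\le C$. Multiply \eqref{adjoint} by $\alpha$ and apply Lemma \ref{L:pass} with $v=\alpha\zeta_{u'}$. Gronwall's inequality gives $[\alpha\zeta_u]\le e^{Ck}$.

Block $\ell$ of $F'v$ equals
\[
\int\Big((y-g)\big(\delta\Delta^\ell\otimes H^{\ell-1}+\Delta^\ell\otimes\delta H^{\ell-1}\big)-\delta g\ \Delta^\ell\otimes H^{\ell-1}\Big)\,d\pi .
\]
By \eqref{adjoint} and Lemma \ref{L:pass}, $\zeta_0^\ell$ is thus an integral of tensors $f\otimes f'$ with $[f],[f']\le e^{Ck}$, against a measure of total variation at most $C$. For each such tensor, both identities in \eqref{Gamma} can be used:
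\[
|\la f\otimes f',\Gamma^\ell\ra|=\big|\big\la(1-P^{k-2})f,\ \Gamma^\ell(1-P^{k-2})f'\big\ra\big|\le2R\,\omega_{k-2}^{-2}\,[f]\,[f'] .
\]
By \eqref{omega}, the right side of \eqref{ds} is at most $C^kk^{-k/h-2k/p}=C^kk^{-\kappa k}$ in absolute value. Integrating over $s$ proves \eqref{galerkin}. Since $g_t(x;\bar\theta)$ depends only on $\rho^k(\theta)$, the upper bound in \eqref{main} follows.

\subsection{Complex times and weights}\label{SS:complex}

The lower bound will use the following extension.

\begin{lemma}\label{L:complex}
There is $r>0$, independent of $k$ and of the widths, such that $g_t(x;\theta)$ extends holomorphically to complex $t$ and $w$ with $|t|\le r$, $\|\operatorname{Im}w\|_\infty\le2r$ and $\|\theta\|_{(q)}\le R$. The extension satisfies \eqref{galerkin}.
\end{lemma}
\begin{proof}
For real networks with $\|\theta\|_{(1)}\le R$, all values of $Z^\ell$ lie in a fixed compact interval. The function $\sigma$ extends holomorphically to a convex complex neighborhood $\mathcal U$ of this interval, on which it is bounded together with its first three derivatives. A complex perturbation of the network of size $r_0$ in the supremum norm moves each $Z^\ell$ by at most $Cr_0$. For small $r_0$, the values therefore stay in $\mathcal U$, and $F$ is holomorphic, bounded and Lipschitz in the supremum norm on this complex ball. For small $r$, Picard iteration gives a holomorphic solution that remains in the ball.

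Along a ray $t=ue^{i\varphi}$, this solution solves \eqref{flow} with rates $e^{i\varphi}\alpha$. The preceding proof applies to it with bilinear pairings. The projections and the matrices $W^\ell_s$ are still real, and \eqref{rule2} holds because conditional expectations keep values in the convex set $\mathcal U$.
\end{proof}

\subsection{The case $\ell_0\ge L$}

Here $H^\ell$ is fixed and has level $\ell-1$ for every $\ell<L$. If $k\ge L$, then \eqref{Gamma} gives $\Gamma^\ell H^{\ell-1}=0$ for all $2\le\ell\le L$. Hence $\theta$ and $\bar\theta$ have the same $H^{L-1}$ and the same initial $Z^L$ and $c$. The increments of $W^L$ and $c$ solve the same equation for both networks, so the outputs agree and $\cE_k=0$.

\section{Proof of Theorem \ref{T:main}: the lower bound}\label{S:lower}

We embed a long path in the network and place a sign at each end. The product of the two signs will be invisible to $\rho^k$ but will affect the output. Hiding a global sign from local refinement is an idea familiar from \cite{CFI}. We assume $\ell_0=1$ until Section \ref{SS:frozen}, and put $D=2(L-1)$.

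\subsection{Two networks with the same nested measure}\label{SS:construct}

Let $n>2k$ be a multiple of $D$. Assign the vertices $0,1,\dots,n$ of a path to the layers $1,2,\dots,L,L-1,\dots,1,2,\dots$ in this order. The vertices in layer $1$ are then the multiples of $D$. Give each edge $\{u,v\}$ a weight $b_{uv}>0$. Let $E_\ell$ be the set of edges between layers $\ell$ and $\ell-1$, written as pairs $(u,v)$ with $u$ in layer $\ell$. It is the union of two matchings, formed by the edges on which the path goes up and those on which it goes down.

We attach to each vertex $v$ a function $\eps_v$ on its layer, and define matrices $K^\ell$, in one of two ways.

\emph{The sparse construction.} Each layer is $\{0,\dots,n\}\times\{\pm1\}$, and
\[
\eps_v(u,z)=z\,\mathbf 1_{u=v},\qquad K^\ell=(n+1)\sum_{(u,v)\in E_\ell}b_{uv}\,\eps_u\otimes\eps_v .
\]
If all $b_{uv}=b$, then $\|K^\ell\|_{(q)}\le2b(n+1)^{1-1/q}$.

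\emph{The bounded construction.} Each layer is $\{\pm1\}^{n+1}$ and $\eps_v$ is the coordinate with index $v$. Suppose that $\sum b_{uv}^2\le S^2$ and that all ratios $b_{uv}/S$ are rational. Using complex Riesz products, a classical device from the theory of lacunary series, set
\[
K^\ell=S\sum_{\mathfrak m}\operatorname{Im}\prod_{(u,v)\in \mathfrak m}\Big(1+i\,\frac{b_{uv}}S\,\eps_u\otimes\eps_v\Big).
\]
The sum is over the two matchings of $E_\ell$, and the product is entrywise. Each product has modulus at most $\exp(1/2)$, so $\|K^\ell\|_\infty\le4S$. Expanding the product shows how the term of $\mathfrak m$ acts on a Walsh function $\prod_{v\in I}\eps_v$. If $|I|$ is odd and all vertices of $I$ are matched, the image is the Walsh function of their partners, multiplied by $(-1)^{(|I|-1)/2}S\prod(b_{uv}/S)$, with the product over the edges used. Otherwise the image is zero.

In both constructions the following properties hold.
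\begin{itemize}
\item $K^\ell1=0$ and $K^{\ell*}1=0$.
\item The $\eps_v$ have mean zero, are bounded by $1$, and are orthogonal within each layer. They all have the same norm, and $\|\eps_v\|_2^2\ge1/(n+1)$.
\item $K^\ell$ and $K^{\ell*}$ map $\eps_v$ to $\sum_ub_{uv}\eps_u$, where $u$ runs over the neighbors of $v$ in the target layer.
\end{itemize}

Write $K=(0,K^2,\dots,K^L,0)$. Let $\vartheta$ be a parameter vector that is constant in each block; we identify it with a network of width one. For a unit vector $e\in\mathbb R^d$ and a scalar $a$, define
\begin{equation}\label{pair}
\theta^\pm=K+\vartheta+a\,\phi^\pm e,\qquad\phi^\pm=\eps_n\pm\eps_0,
\end{equation}
where the last term is added to the block $w$.

The bounded construction needs one more step, which we call \emph{splitting}. Replace each unit by $N$ copies. Replace each entry of $K^\ell$ by an $N\times N$ circulant block with entries $\pm4S$ whose rows and columns have that entry as their mean. A suitable $N$ exists because $K^\ell/S$ has rational entries. On functions that are constant on copies, the new matrices and their transposes act as the old ones. Splitting therefore changes neither the increments $\theta_t-\theta$ nor the outputs, and we may ignore it when studying the dynamics.

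\begin{lemma}\label{L:hide}
We have $\rho^k(\theta^+)=\rho^k(\theta^-)$ in the sparse construction, and in the bounded construction after splitting.
\end{lemma}
\begin{proof}
Relabel the units of $\theta^-$ so that $\eps_0,\dots,\eps_k$ change sign. The two networks now have the same $w$ and $c$. Their matrices differ only in that the weight of the edge $\{k,k+1\}$ has opposite signs.

Call a vertex $v$ $j$-interior if $j<v<n-j$. In the sparse construction, let $\mathcal A^j$ be the set of functions $f$ with $f(v,1)=f(v,-1)$ for all $j$-interior $v$. In the bounded construction, let it be the set of functions that depend neither on the copy nor on the $j$-interior coordinates. Then $w,c\in\mathcal A^0$. Let $j<k$ and $f\in\mathcal A^j$, and let $\varphi$ be any function, applied entrywise to matrices. We claim that
\begin{equation}\label{hide}
\varphi(W^\ell)f\text{ belongs to }\mathcal A^{j+1}\text{ and is the same for both networks,}
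\end{equation}
and likewise for transposes. Note that $k$ and $k+1$ are both $j$-interior.

In the sparse construction, the contribution of a $j$-interior neighbor $v$ to $(\varphi(W^\ell)f)(u,z)$ is an average over both signs at $v$. It thus depends neither on $z$ nor on the sign of $b_{uv}$, which proves the claim. In the bounded construction, $W^\ell$ takes only two values after splitting, so $\varphi(W^\ell)$ is an affine function of the split $K^\ell$. The claim then follows from the action on Walsh functions, which uses only edges that have an endpoint that is not $j$-interior.

The masses of the measures in \eqref{chi} are expressions of the form \eqref{hide}, with $\varphi$ and $f$ indicator functions. By induction, for all $j\le k$ the map $\chi^j$ is the same for both networks and its functions lie in $\mathcal A^j$.
\end{proof}

\subsection{Expansion around a homogeneous network}\label{SS:expand}

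At $K+\vartheta$, all the functions in \eqref{forward} and \eqref{backward} are constant and equal to those of the width-one network $\vartheta$. So $\nabla g$ is constant in each block. If $\eta$ has mean zero in each block, it follows that
\begin{equation}\label{taylor}
\begin{aligned}
g(x;K+\vartheta+\eta)&=g(x;\vartheta)+\tfrac12\la\eta,Q_{x,\vartheta}\eta\ra+O(\|\eta\|_\infty^3),\\
\cL(K+\vartheta+\eta)&=\cL(\vartheta)-\tfrac12\la\eta,M_\vartheta\eta\ra+O(\|\eta\|_\infty^3),\qquad M_\vartheta=\int\big(y-g(x;\vartheta)\big)Q_{x,\vartheta}\,d\pi,
\end{aligned}
\end{equation}
with $Q_{x,\vartheta}$ symmetric. To compute it, put $u^\ell=\eta^\ell1$ and $v^{\ell-1}=\eta^{\ell*}1$ for $2\le\ell\le L$, and put $v^L=\eta^{L+1}$ and $\Delta^{L+1}=1$. The first variations have mean zero and satisfy
\[
\delta Z^1=\eta^1\cdot x,\qquad\delta Z^\ell=H^{\ell-1}u^\ell+\sigma'(Z^{\ell-1})K^\ell\delta Z^{\ell-1}.
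\]
Differentiating \eqref{forward} twice gives
\begin{equation}\label{Q}
\la\eta,Q_{x,\vartheta}\eta\ra=\sum_{\ell=1}^L\Big(V^\ell\sigma''(Z^\ell)\|\delta Z^\ell\|_2^2+2\Delta^{\ell+1}\sigma'(Z^\ell)\la v^\ell,\delta Z^\ell\ra\Big).
\end{equation}

A mean-zero matrix $\eta^\ell$ is the orthogonal sum of $u^\ell\otimes1$, of $1\otimes v^{\ell-1}$, and of a remainder that does not appear in \eqref{Q}. In the coordinates $(\eta^1,u,v)$, the entries of $Q_{x,\vartheta}$ are linear combinations of \emph{words} in the operators $K^\ell,K^{\ell*}$, with coefficients that are analytic in $(x,\vartheta)$. Put
\[
J_1=\mathrm{Id},\qquad J_\ell=K^\ell\cdots K^2,\qquad\tau_\ell=V^\ell\sigma''(Z^\ell)\prod_{j<\ell}\sigma'(Z^j)^2 .
\]
The diagonal block of $Q_{x,\vartheta}$ belonging to $\eta^1$ is
\begin{equation}\label{Qww}
xx^{\top}\otimes\sum_{\ell=1}^L\tau_\ell J_\ell^*J_\ell .
\end{equation}
The word $\Lambda=J_L^*J_L$ in \eqref{Qww} has length $D$. Every other word in $Q_{x,\vartheta}$ is shorter.

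\subsection{One Taylor coefficient}\label{SS:coef}

We choose $\vartheta$ with $\|\vartheta\|_\infty\le R/2$ as follows. Its first-layer weight is supported on the bias coordinate, so that no $Z^\ell$ depends on $x\in\cX$. The zeros of $\sigma\sigma'\sigma''$ are isolated. We can thus choose the weights successively so that this function is nonzero at $Z^1,\dots,Z^L$. Finally we choose $c\neq0$ so that the constant output $g_0$ differs from $\int y\,d\pi$. Then $\tau_L\ne0$, and the matrix
\begin{equation}\label{Amat}
A=\int(y-g_0)\,xx^\top\,\pi(dx,dy)
\end{equation}
has a nonzero $(1,1)$ entry. Let $e$ be a unit eigenvector of $A$ with eigenvalue $\lambda\ne0$. Since $\lambda=\int(y-g_0)(e\cdot x)^2d\pi$, we can fix $x\in\cX$ with $e\cdot x\ne0$.

Let $n=D(m+1)$ be the smallest multiple of $D$ that exceeds $2k$, and give all edges the same weight $b$. For $q\le2$, use the sparse construction with $b=\frac R4(n+1)^{-1/p}$. For $q>2$, use the bounded construction with $S=R/8$ and $b=S/\lceil\sqrt n\,\rceil$. Then $\|\theta^\pm\|_{(q)}\le R$ whenever $|a|\le R/4$. Put
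\[
G(t,a)=g_t(x;\theta^+)-g_t(x;\theta^-).
\]

\begin{lemma}\label{L:coef}
The coefficient of $t^ma^2$ in the Taylor series of $G$ at the origin is
\begin{equation}\label{coef}
2\tau_L(e\cdot x)^2\,\|\eps_0\|_2^2\ \frac{(2\alpha_1\tau_L\lambda)^m\,b^n}{m!}.
\end{equation}
\end{lemma}
\begin{proof}
Start the flow at $K+\vartheta+a\phi e$, where $\phi$ has mean zero. Write the solution as $K+\vartheta_t+\eta_t$, with $\vartheta_t$ constant and $\eta_t$ of mean zero in each block. By \eqref{taylor},
\[
\vartheta_t=\vartheta^{(0)}_t+a^2\vartheta^{(2)}_t+O(a^3),\qquad\eta_t=a\eta^{(1)}_t+O(a^2),
\]
where $\vartheta^{(0)}$ is the flow of the width-one network and
\begin{align*}
\dot\eta^{(1)}&=\alpha M_{\vartheta^{(0)}}\eta^{(1)},&\eta^{(1)}_0&=\phi e,\\
\dot\vartheta^{(2)}&=-\alpha\nabla^2\cL(\vartheta^{(0)})\vartheta^{(2)}+\tfrac12\alpha\nabla_\vartheta\la\eta^{(1)},M_\vartheta\eta^{(1)}\ra\big|_{\vartheta^{(0)}},&\vartheta^{(2)}_0&=0 .
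\end{align*}
The coefficient of $a^2$ in the output is
\begin{equation}\label{a2}
\nabla g(x;\vartheta^{(0)}_t)\cdot\vartheta^{(2)}_t+\tfrac12\big\la\eta^{(1)}_t,Q_{x,\vartheta^{(0)}_t}\eta^{(1)}_t\big\ra .
\end{equation}

Differentiate these equations at $t=0$. By induction and \eqref{Qww}, the $j$-th derivative of $\eta^{(1)}$ is $(\alpha_1\tau_L\lambda)^j(\Lambda^j\phi)e$ plus terms in which a word shorter than $Dj$ is applied to $\phi$. The $j$-th derivative of $\vartheta^{(2)}$ is a combination of numbers $\la\phi,B\phi\ra$, where $B$ is a word of length at most $Dj$. By the Leibniz rule, the $m$-th derivative of \eqref{a2} is
\[
\tfrac12\tau_L(e\cdot x)^2(2\alpha_1\tau_L\lambda)^m\la\phi,\Lambda^{m+1}\phi\ra
\]
plus a combination of numbers $\la\phi,B\phi\ra$ with $B$ shorter than $n$. None of the coefficients depends on $\phi$.

Finally,
\[
\la\phi^+,B\phi^+\ra-\la\phi^-,B\phi^-\ra=2\la\eps_0,B\eps_n\ra+2\la\eps_n,B\eps_0\ra .
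\]
Each letter of $B$ moves one step along the path, so this vanishes if $B$ is shorter than $n$. For $B=\Lambda^{m+1}$ it equals $4b^n\|\eps_0\|_2^2$. Dividing by $m!$ gives \eqref{coef}.
\end{proof}

\subsection{From the coefficient to the error}

We have $n=2k+O(1)$, $m=k/(L-1)+O(1)$ and $b\asymp k^{-1/p}$. Hence \eqref{coef} is at least $C^{-k}k^{-\kappa k}$ in absolute value. Let $\tilde G=k^{\kappa k}G$. Lemma \ref{L:hide} holds for complex $a$ as well. By Lemma \ref{L:complex}, there is thus a fixed $r\le\min\{T,R/4\}$ such that $\tilde G$ is holomorphic and bounded by $C^k$ for $|t|,|a|\le r$.

We use the two-constants theorem \cite[Section 4.3]{Ransford} in the following form. There is an absolute constant $\varsigma\in(0,1)$ such that, if $f$ is holomorphic with $|f|\le B$ for $|z|<r$ and $|f|\le\epsilon$ on $[0,r/2]$, then $|f|\le\epsilon^\varsigma B^{1-\varsigma}$ for $|z|\le r/2$.

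Let $\epsilon$ be the maximum of $|\tilde G|$ on $[0,r/2]^2$. Apply the theorem first in $t$ for real $a$, and then in $a$. This gives $|\tilde G|\le C^k\epsilon^{\varsigma^2}$ for $|t|,|a|\le r/2$. Cauchy's estimate for the coefficient of $t^ma^2$ now yields
\[
C^{-k}\le(2/r)^{m+2}\,C^k\epsilon^{\varsigma^2}.
\]
So $\epsilon\ge C^{-k}$, with a larger $C$. By Lemma \ref{L:hide}, $\cE_k\ge\epsilon k^{-\kappa k}$. This is the lower bound in \eqref{main}.

\subsection{Frozen lower layers}\label{SS:frozen}

Let $1<\ell_0<L$. Take a single unit in each layer below $\ell_0$, with weights chosen as in Section \ref{SS:coef}. Then $H^{\ell_0-1}$ is a nonzero constant on $\cX$, and it does not change during training. The remaining layers form a network with $L-\ell_0+1$ hidden layers, with this constant as its one-dimensional input. Its first-layer weights are the entries of the single column of $W^{\ell_0}$.

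We apply the result above to this smaller network. The column of $W^{\ell_0}$ belongs to $\mathcal A^0$, so \eqref{hide} also holds for the added matrices. Hence Lemma \ref{L:hide} holds for the full networks. This completes the proof of Theorem \ref{T:main}.\qed

\section{Proof of Theorem \ref{T:long}}\label{S:longproof}

\subsection{Accuracy up to time of order $k\log k$}

Use the weighted norm with $p=2$, $\gamma=1$ and $s=1$. As long as $\|\theta_u\|_\infty\le R$, the constants in Lemma \ref{L:pass} do not depend on time. By Gronwall's inequality, the weighted norms of $\xi_u=\theta_u-\theta$, of $H^\ell$ and of $\Delta^\ell$ are at most $Ce^{Cu}$. By \eqref{omega}, for $u\le t$ each of these objects is within $\epsilon=e^{C(k+t)}k^{-k/2}$ of its projection to level $k-2$ in $L^2$.

Let $\tilde\theta_u$ be the projection of $\theta_u$ to level $k-1$. It is bounded by $R$, and $\tilde\theta_0=\bar\theta$. The matrices of $\theta_u$ and $\tilde\theta_u$ differ by $\Gamma^\ell+(\xi^\ell_u-P^{k-1}\xi^\ell_uP^{k-1})$. By \eqref{Gamma}, this difference maps $H^{\ell-1}$ to a function of $L^2$ norm at most $C\epsilon$, and its transpose does the same to $\Delta^\ell$. Comparing \eqref{forward} and then \eqref{backward} for the two networks, one layer at a time, we obtain
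\[
|g(x;\theta_u)-g(x;\tilde\theta_u)|+\|F(\theta_u)-F(\tilde\theta_u)\|_2\le C\epsilon .
\]
Since $F(\tilde\theta_u)$ has level $k-1$, projecting gives $\|\partial_u\tilde\theta_u-F(\tilde\theta_u)\|_2\le C\epsilon$.

The same holds for $\theta'$. Because $\rho^k(\theta)=\rho^k(\theta')$, after duplicating and relabelling units we may regard $\tilde\theta_u$ and $\tilde\theta'_u$ as networks on the same layers with the same initial value. Part (i) follows from the Lipschitz bounds of Lemma \ref{L:sgd} and Gronwall's inequality.

\subsection{An unstable mode in the middle of the path}

Let $\pi$ be the XOR distribution. Choose the hidden weights of $\vartheta$ as in Section \ref{SS:coef}, and choose $c$ so that $g_0=1/2$. Then $\tau_L\ne0$. The residual $Y-1/2$ is orthogonal to all affine functions of $X$, and the matrix $A$ in \eqref{Amat} has eigenvalues $0$ and $\pm1/2$. Let $e$ be a unit eigenvector with eigenvalue $\frac12\operatorname{sgn}\tau_L$.

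Use the bounded construction with $n=D(2k+1)$. Give weight $s$ to the $D$ edges between the vertices $Dk$ and $Dk+D$, and weight $b=s/\lceil\sqrt n\,\rceil$ to all other edges. Take $S=Ls$. The constant $s\ge1$ is fixed below.

At $\theta^*=K+\vartheta$ the gradient $\nabla g$ is affine in $x$, so $F(\theta^*)=0$. By \eqref{taylor}, the symmetric operator $\cM=F'(\theta^*)$ preserves the constant vectors and the mean-zero vectors. On the constant vectors it is a fixed matrix, independent of $s$ and $k$. In \eqref{Q}, all terms outside the block \eqref{Qww} are affine in $x$, so they integrate to zero against the residual. On mean-zero vectors, $\cM$ therefore acts only on the first block, where it equals $A\otimes\sum_\ell\tau_\ell J_\ell^*J_\ell$. Along the three eigenvectors of $A$ it is $\cJ$, $-\cJ$ and $0$, where
\[
\cJ=\tfrac12\operatorname{sgn}(\tau_L)\sum_{\ell=1}^L\tau_\ell J_\ell^*J_\ell .
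\]

Each matching contains exactly one edge of weight $s$. The action on Walsh functions shows that $K^\ell$ is within $2b$, in operator norm, of the sum of its two terms $s\,\eps_u\otimes\eps_v$. With $\psi_0=(\eps_{Dk}+\eps_{Dk+D})/\sqrt2$, we obtain
\[
\big\|\cJ-|\tau_L|s^D\,\psi_0\otimes\psi_0\big\|_{\rm op}\le C s^{D-2}+o(1)\qquad\text{as }k\to\infty,
\]
with $C$ independent of $s$. Fix $s$ large; from now on constants may depend on it. For all large $k$, the operator $\cM$ has a simple top eigenvalue $\mu\asymp s^D$, with a unit eigenvector $\psi e$ that satisfies $\la\psi,\psi_0\ra\ge1/2$. All its other eigenvalues are at most $\mu/4$, and so is $|\tau_1|$.

The span of $\eps_0,\eps_D,\dots,\eps_n$ is invariant under $\cJ$ and is not orthogonal to $\psi$, so it contains $\psi$. In this basis $\cJ$ is tridiagonal, its off-diagonal entries are at least $\frac12|\tau_L|b^D$, and it commutes with the reflection of the path. By the Perron--Frobenius theorem, the coordinates $\psi(v)$ of $\psi$ are positive and symmetric under this reflection. The eigenvalue equation then gives $\psi(v)\ge C^{-1}b^D\psi(v+D)$. Since $\psi(Dk)\ge1/(2\sqrt2)$, we conclude that
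\begin{equation}\label{overlap}
\nu:=\la\phi^+,\psi\ra\in[k^{-Ck},2],\qquad\la\phi^-,\psi\ra=0 .
\end{equation}

We also need bounds in the supremum norm. The operator $\cM$ is the sum of pointwise multiplication of $w$ by $\tau_1A$ and an operator of norm at most $C$ from $L^2$ to $L^\infty$. Hence $\|\psi\|_\infty\le C$, and by Duhamel's formula,
\[
\|\exp(t\cM)z\|_\infty\le e^{|\tau_1|t}\|z\|_\infty+C\int_0^te^{|\tau_1|(t-u)}\|\exp(u\cM)z\|_2\,du .
\]
The right side is at most $Ce^{\mu t}\|z\|_\infty$. If $z$ is orthogonal to $\psi e$, it is at most $Ce^{\mu t/3}\|z\|_\infty$.

\subsection{Escape from the saddle point}

We finish with the usual bootstrap from linear to nonlinear instability; see \cite{GS}. Let $\delta>0$ be small, take $a=\delta^3\nu$ in \eqref{pair}, and define $t_*$ by $a\nu e^{\mu t_*}=\delta$. By \eqref{overlap}, $t_*=O(k\log k)$ for fixed $\delta$. Moreover, $ae^{\mu t_*/3}=\delta^{7/3}\nu^{1/3}\le2\delta^2$.

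The deviations $z^\pm_t=\theta_t^\pm-\theta^*$ satisfy $\dot z^\pm=\cM z^\pm+O(\|z^\pm\|_\infty^2)$ in the supremum norm, uniformly in $k$. By \eqref{overlap}, the solutions $l^\pm_t=\exp(t\cM)z_0^\pm$ of the linearized equation satisfy
\[
l_t^+=a\nu e^{\mu t}\,\psi e+O(ae^{\mu t/3}),\qquad l_t^-=O(ae^{\mu t/3}).
\]
Both are bounded by $C_0B_t$, where $B_t=a\nu e^{\mu t}+ae^{\mu t/3}$. Suppose that $t\le t_*$ and $\|z^\pm_u\|_\infty\le2C_0B_u$ for all $u\le t$. Then
\[
\|z_t^\pm-l_t^\pm\|_\infty\le C\int_0^te^{\mu(t-u)}B_u^2\,du\le C\big(a^2\nu^2e^{2\mu t}+a^2e^{\mu t}\big)\le C\delta\,a\nu e^{\mu t}.
\]
For small $\delta$ this strictly improves the assumed bound. By continuity, the bound holds on all of $[0,t_*]$. In particular, both trajectories stay in a ball of fixed radius $R$, also after splitting, and
\[
z^+_{t_*}=\delta\,\psi e+O(\delta^2),\qquad z^-_{t_*}=O(\delta^2).
\]
Since $\cL(\theta^*+z)=\cL(\theta^*)-\frac12\la z,\cM z\ra+O(\|z\|_\infty^3)$, we get
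\[
\cL(\theta^-_{t_*})-\cL(\theta^+_{t_*})=\tfrac12\mu\delta^2+O(\delta^3).
\]
Fix $\delta$ small, independently of $k$. Together with Lemma \ref{L:hide}, this proves (ii).\qed

\section{Conclusions and future work}\label{S:concl}

Once a block below the last hidden matrix is trained, nested measures of finite depth never give closed dynamics. They nevertheless give approximations of factorial accuracy, and averaging over groups of units achieves the best possible exponent.

Several questions remain. Our bounds determine $\cE_k^{1/k}$ only up to a constant factor. They are worst-case bounds, and the error may be smaller for networks produced by earlier training. Theorem \ref{T:long}(i) assumes bounded trajectories, and growing weights might shorten the time for which a closure is accurate. Finally, the duality argument uses three derivatives of $\sigma$ and the lower bound uses analyticity, so the exponent for less regular activations is open.

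\appendix
\section{Proof of Lemma \ref{L:sgd}}

Since $\sigma$ is bounded, $|g|\le C\|c\|_\infty$, and the velocity of $c$ is at most $C(1+\|c\|_\infty)$. By Gronwall's inequality, $c$ and the residual $y-g$ are bounded on $[0,T]$. For $\ell\le L$, the velocity of block $\ell$ is then at most $C\|\Delta^\ell\|_\infty$ in the supremum norm. Moreover $\|\Delta^{\ell-1}\|_\infty\le C\|W^\ell\|_{(1)}\|\Delta^\ell\|_\infty$. Downward induction on $\ell$ bounds all the increments. The same argument applies to \eqref{sgd} for $j\le N_1T$.

On a set that is bounded for $\|\cdot\|_{(1)}$, all functions in \eqref{forward} and \eqref{backward} are bounded in the supremum norm. Products of such functions, and their compositions with $\sigma$ and $\sigma'$, are Lipschitz in $L^2$. In addition,
\[
\|Wf-W'f'\|_2\le\|W\|_{(1)}\|f-f'\|_2+\|W-W'\|_2\|f'\|_2 .
\]
This gives the Lipschitz bounds.

Finally, \eqref{sgd} is the Euler scheme for \eqref{flow} with step $1/N_1$, plus martingale increments of $L^2$ norm at most $C/N_1$. By orthogonality, their sums over at most $N_1T$ steps have mean square norm at most $C/N_1$. The discrete Gronwall inequality gives $\mathbb E\|\hat\theta_{\lfloor N_1t\rfloor}-\theta_t\|_2\le CN_1^{-1/2}$, and the bound on the outputs follows.\qed

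\end{document}
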